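\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{An Approximation Scheme for Multi-Agent Path Finding\\ with Polylogarithmically Extended Deadlines\\ on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Multi-Agent Path Finding with Deadlines (MAPF-DL), where as many agents as possible have to reach their goals by a deadline $T$ and the other agents are removed at the outset. For every fixed $\eps>0$ and every fixed bound on the vertex degrees, we give a randomized polynomial-time algorithm whose solution has makespan $O(T\log^5 n)$ on a graph with $n$ vertices and serves, in expectation, at least $1-\eps$ times as many agents as an optimal solution for deadline $T$. No assumption is made about the shape of the graph, the density of the agents, or the deadline, so the result covers all grids with obstacles. We combine two algorithms, one based on splitting an instance at corridors where agents can hardly overtake each other and one based on rounding a multi-commodity flow. The first one is deterministic and by itself achieves makespan $O((T+n)\log^2 n)$.
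\end{abstract}

\section{Introduction}

A team of robots that evacuates an area or fills orders before a truck leaves is judged by how many of its members finish in time. Ma et al.~\cite{MaDL} modeled such tasks as Multi-Agent Path Finding with Deadlines (MAPF-DL). They proved the problem NP-hard and solved it optimally with integer programming and with combinatorial search. Their algorithms can take exponential time, which raises the question of what can be guaranteed in polynomial time.

Most of the known answers are negative. Whether a Multi-Agent Path Finding (MAPF) instance is solvable can be decided efficiently \cite{KMS,YuRus}, but its optimal makespan is NP-hard to approximate within a factor below $4/3$ \cite{MaAAAI16}. Deciding whether all agents can meet a deadline is NP-hard on bounded-degree planar graphs with deadline 2 and on trees \cite{Fioravantes,Geft}. Tan and Grastien \cite{Tan} give inapproximability results that include maximizing the number of agents at their goals. Positive results rely on special structure. Anonymous agents can be routed optimally with network flow \cite{YuLaValle}, and the makespan can be approximated within a constant factor on rectangular grids without obstacles \cite{Demaine}. Packet routing has near-optimal schedules on all graphs \cite{LMR,Busch}, but packets can share a vertex or pass each other on an edge, which agents cannot.

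We show that MAPF-DL has an approximation scheme on all graphs of bounded degree if the deadline is extended by a polylogarithmic factor. To our knowledge, no polynomial-time algorithm was known to serve even a constant fraction of the optimal number of agents with such an extension. The result also applies to MAPF itself: if a small fixed fraction of the agents may be given up, then the others can be routed within a polylogarithmic factor of the optimal makespan of the whole team.

Two obstacles have to be overcome. First, the flow relaxation of MAPF-DL does not see that agents cannot overtake each other in a corridor. We bound how much overtaking the side vertices of a corridor permit, match this bound up to logarithmic factors with a sorting procedure, and select the agents by dynamic programming. Second, almost all vertices can be occupied, so a moving agent has to get past other agents whose identities matter. Where the graph is wide, we cover it at every scale with small regions whose agents can be permuted quickly and use these regions to follow the paths of a rounded flow.

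Several of our tools are classical, namely undoing a preparatory motion \cite{KMS}, sorting with stacks and comparators \cite{Knuth,Han}, randomized rounding \cite{RT}, and cutting a graph with balls of random radius \cite{CKR}. The idea of letting connected regions act as buffers appears in bufferless packet routing \cite{Busch}.

\section{Multi-Agent Path Finding with Deadlines}

In this section, we recall MAPF-DL, state our results, and fix some conventions.

\subsubsection*{Problem Definition}

An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices, an integer deadline $T\ge1$, and agents $a_1,\dots,a_M$ with distinct start vertices $s_i$ and distinct goal vertices $g_i$. In one time step, every agent waits or traverses an edge. No two agents may occupy the same vertex at the same time or traverse an edge in opposite directions in the same step. An agent may enter a vertex that another agent leaves in the same step. A sequence of such steps is a \emph{motion}, and an unoccupied vertex is a \emph{hole}.

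A \emph{solution} selects some agents and gives a motion from their starts to their goals. As in \cite{MaDL}, the other agents are removed at time step zero. The \emph{makespan} of a solution is its number of steps. Let $\OPT$ be the largest number of agents in a solution of makespan at most $T$.

\subsubsection*{Approximability}

\begin{thm}\label{thm:main}
Fix $\eps>0$ and $\Delta$. There is a randomized algorithm with running time polynomial in $n$ and $T$ that, for every instance with maximum degree at most $\Delta$, returns a solution of makespan $O(T\log^5 n)$ whose expected number of agents is at least $(1-\eps)\OPT$.
\end{thm}

The makespan bound holds in every run. If all agents can meet the deadline, then Markov's inequality shows that at most $2\eps M$ agents are removed with probability at least $1/2$. The proof uses the following result, which is the stronger one for long deadlines.

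\begin{thm}\label{thm:long}
Fix $\eps>0$ and $\Delta$. There is a deterministic algorithm with running time polynomial in $n$ and $T$ that, for every instance with maximum degree at most $\Delta$, returns a solution of makespan $O((T+n)\log^2 n)$ with at least $(1-\eps)\OPT$ agents.
\end{thm}

\subsubsection*{Conventions}

We assume $\eps\le1/4$ and $\Delta\ge3$. All constants, including those in $O(\cdot)$ and the exponents of running times, may depend on $\eps$ and $\Delta$. We write $\log x$ for $\max(1,\log_2x)$. It suffices to treat connected graphs and, by rescaling $\eps$, to serve $(1-10\eps)\OPT$ agents. All motions below are constructed in polynomial time.

A motion remains valid if it is reversed or if agents are deleted. We may thus plan with additional \emph{dummy} agents. To \emph{permute} a set of agents means to rearrange them on the vertices that they occupy and to return every other agent to its vertex. If a set can be permuted after a preparatory motion, then it can be permuted in the original placement: we execute the preparatory motion, permute the set, and execute the preparatory motion backward. We also use that every permutation is the product of two sets of disjoint transpositions.

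\section{Sorting Agents}

In this section, we develop the motions that both algorithms use.

\subsection{Basic Motions}

A \emph{room} is a tree that is attached, at its root, by a single edge to the rest of the subgraph under consideration.

\begin{lem}\label{lem:tree}
Let $b\ge1$ be an integer, and consider graphs of maximum degree at most $\Delta$. (a) A connected graph with at least $b$ vertices can be partitioned into connected sets of $b$ to $\Delta b$ vertices. (b) A tree with more than $2\Delta b$ vertices consists of a subtree and two rooms of $b$ to $\Delta b$ vertices attached to it.
\end{lem}

\begin{proof}
(a) Root a spanning tree at a leaf and repeatedly cut off a minimal rooted subtree with at least $b$ vertices. It has at most $1+(\Delta-1)(b-1)$ vertices. Add the fewer than $b$ leftover vertices to the last subtree. (b) Cut off one such subtree, root the remainder at the point of attachment, and cut off another one, which has at most $1+\Delta(b-1)$ vertices.
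\end{proof}

\begin{lem}\label{lem:basic}
(a) Let a queue of $j$ agents stand on the first $j$ vertices of a path attached to the root of a tree with $m$ vertices. Assign them distinct targets in the tree such that no target is an ancestor of the target of an agent further back. If no other agent stands on their routes, then the queue can be \emph{unloaded} to the targets in $O(m)$ steps. We call the reverse motion \emph{loading}.

(b) A room with $j$ vertices can replace an attached path of any length, without slowdown, in every motion that never has more than $j$ agents on this path. We call the agents in the room \emph{stacked}.

(c) In a connected graph with $m$ vertices and bounded degree, the agents can be moved in $O(m)$ steps onto any set of equally many vertices, in some order.
\end{lem}

\begin{proof}
(a) All agents walk to their targets without waiting. Edges are used in one direction only, and moving agents have different depths. When an agent stops, the agents ahead of it that use its vertex have already passed, and those behind it never use the vertex.

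(b) Agents enter and leave the path in last-in-first-out order, at most one per step. Number the room in breadth-first order and keep $i$ agents on its first $i$ vertices. When an agent enters, all agents on the route from the root to vertex $i+1$ advance by one edge. When an agent leaves, this step is reversed.

(c) This is a weak form of a result in \cite{YuLaValle}. Choose an edge of a spanning tree with a constant fraction of the vertices on each side, and suppose that one side has $f$ agents too many. Its $f$ agents closest to the edge cross it as in loading. Whenever one of them crosses, the agents on the route to the nearest hole on the other side advance by one edge. This takes $O(m)$ steps. Then recurse on both sides in parallel. The times form a geometric series.
\end{proof}

\subsection{Sorters}

A \emph{sorter} is a tree that consists of two rooms, a path between them (the \emph{spine}), and $c\ge1$ further \emph{side} vertices that hang from the spine in subtrees. The next lemma shows that all side vertices can be kept busy at the same time, no matter how they are distributed.

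\begin{lem}\label{lem:sort}
Let a sorter with $m$ vertices and $c$ side vertices contain exactly $j$ agents, and let each room have at least $j$ vertices. If the agents are stacked in one room, then every permutation that changes each position in the stack by at most $X$ can be executed in $O((m+jX/c)\log^2m)$ steps. From any placement, every permutation can be executed in $O((m+j^2/c)\log^2m)$ steps.
\end{lem}

\begin{proof}
The second claim follows from the first one and Lemma~\ref{lem:basic}(c). For the first claim, assume $1\le X\le j$. By Lemma~\ref{lem:basic}(b), we may replace the rooms with arbitrarily long extensions of the spine. The agents form a queue on the left one.

\emph{A slow method.} Mark at most $c$ agents. Unload the marked agents to side vertices and the other ones to the right extension, filling deeper vertices first. Load the marked agents, let them step back, and load the other ones. In $O(m)$ steps, the marked agents have moved to the rear and both kinds have kept their order. With $\lceil j/c\rceil$ repetitions, taking the marked agents from front to rear, we can do this for any set of marked agents. Radix sort thus executes any permutation in $O(m\lceil j/c\rceil\log j)$ steps. It uses only $j$ vertices of each extension.

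\emph{Stations.} Number the spine and its right extension $0,1,2,\dots$, and let $c(I)$ be the number of side vertices that hang from an interval $I$. Let $\sigma=\lceil X/c\rceil$. Consider the maximal dyadic intervals $I$ with $\sigma c(I)\ge|I|$. They are disjoint, carry all side vertices, have length at most $\sigma c\le 2m$, and by maximality satisfy
\[
|I|\le\sigma c(I)<2|I|.
\]
The intervals of some one length $b$ carry $\Omega(c/\log m)$ side vertices, so there are $\Omega(X/(b\log m))$ of them. Keep every fifth one, starting with the first, but at most $\lceil X/b\rceil$. Let $w$ be the number kept. Each of them, with its side vertices and $2b$ further vertices on either side, forms a \emph{station}. The stations are disjoint. By the slow method, each one can sort $2b$ agents in $O(b\sigma\log m)$ steps.

\emph{A sweep.} Divide the queue into groups of $b$ agents, adding dummy agents at the rear. A station works in periods of $\tau=O(b\sigma\log m)$ steps and holds one group in the front half of its left $2b$ vertices. In each period, it receives the next group into the rear half, sorts the $2b$ agents by their target positions, sends the front $b$ agents off to the right, and advances the other ones. In its first period, it only receives and advances a group. In an extra last period, it sorts and sends off its remaining group. Thus, a station that receives a group every $\tau$ steps also sends one every $\tau$ steps. Groups walk to the right between stations without waiting, and each station begins when its first group arrives.

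Sending all groups through all stations and walking the queue back takes $O(m+(w+\lceil j/b\rceil)\tau)=O(m+(j+b)\sigma\log m)$ steps. If $X\le c$, then $\sigma=1$ and $b\le m$. Otherwise, $b\le2j$ and $\sigma\le2X/c$. In both cases, a sweep takes $O((m+jX/c)\log m)$ steps.

\emph{The number of sweeps.} Each station performs one pass of bubble sort on groups. For any $y$, color the agents with target positions at most $y$ white and the other ones black. Initially, the colors are mixed only in a zone of at most $2X/b+2$ consecutive groups. A pass either sorts the colors or makes the last group of the zone black, which shortens the zone. Hence $O(\lceil X/b\rceil)$ passes sort the colors for all $y$ and therefore sort the agents. A sweep performs $w=\Omega(\lceil X/b\rceil/\log m)$ passes, so $O(\log m)$ sweeps suffice.
\end{proof}

\begin{lem}\label{lem:shallow}
For every constant $\alpha\in(0,1]$, there is a constant $\eta>0$ with the following property. In a connected graph with $m\ge1/\eta$ vertices, maximum degree at most $\Delta$, radius at most $\eta m$, and at least $\alpha m$ holes, the agents can be permuted arbitrarily in $O(m\log^2m)$ steps.
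\end{lem}

\begin{proof}
Let $\theta=\lfloor\alpha m/(24\Delta)\rfloor$. Take a spanning tree of diameter at most $2\eta m$, and cut off two rooms of $6\theta$ to $6\Delta\theta$ vertices. Root the remainder where the first room is attached. Let $\Sigma$ consist of the path between the rooms and all vertices whose subtrees have more than $\theta$ vertices. It is a union of at most $m/\theta+1$ paths, so $|\Sigma|\le\alpha m/4$ for small $\eta$. As a preparatory motion, clear $\Sigma$ and both rooms by Lemma~\ref{lem:basic}(c).

The other vertices form subtrees of size at most $\theta$ that hang from $\Sigma$. Pack them into $O(1)$ bundles of $\theta$ to $3\theta$ vertices. Any one or two bundles form, with $\Sigma$ and the rooms, a sorter with at most $6\theta$ agents and at least $\theta$ side vertices. A set of disjoint transpositions is executed by applying Lemma~\ref{lem:sort} once to each pair of bundles.
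\end{proof}

\section{Split-Based Algorithm for Long Deadlines}

In this section, we prove Theorem~\ref{thm:long}. The algorithm splits an instance a constant number of times and solves each resulting instance in one of three ways. We write $H$ for the connected graph of the current instance, $m$ for its number of vertices, and $T'=T+m$. A motion is \emph{fast} if it has $O(T'\log^2m)$ steps. A number $k\le m$ is \emph{feasible} if some $k$ agents have a solution of makespan at most $T$ on $H$.

\subsection{Limits on Overtaking}

A \emph{strip} is a connected graph with two ends $p,q$ and a shortest path between them, its spine. Its other vertices are side vertices. A \emph{layer} consists of the vertices at the same distance from $p$. We number the vertices layer by layer, putting the spine vertex of a layer first. A spine edge is a \emph{gate} if both its endpoints are alone in their layers. The gates divide the strip into a row of \emph{blocks}, each a union of consecutive layers. A block is \emph{large} if it has more than one vertex.

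Every large block contains a side vertex, and so do any three consecutively numbered vertices of a block, since otherwise the block would contain a gate. Hence \emph{at least one fifth of every large block consists of side vertices}.

\begin{lem}\label{lem:list}
Let a graph consist of blocks that are arranged in a row (or in a circle), with one edge between consecutive blocks and no other edges between blocks. During any motion, one can maintain a list (or a cyclic list) of the agents that is ordered by their current blocks. Each step requires at most $2(|B|-1)$ swaps of neighboring entries for each block $B$, all between agents in $B$.
\end{lem}

\begin{proof}
At most one agent leaves $B$ in each direction. Before the step, move these agents to the respective ends of the sublist of $B$. No edge is crossed in both directions, so the list is ordered by blocks after the step as well.
\end{proof}

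\emph{Gap} $y$ of a list lies between positions $y$ and $y+1$. Given an order of the starts and an order of the goals, a sequence of disjoint sets of agents is a \emph{chain of boxes} if earlier sets precede later ones in both orders. Each box then occupies the same interval of ranks, among the agents of the chain, in both orders.

Suppose that an efficiently testable rule specifies which sizes are allowed for a box with a given last rank. A chain with the most agents can then be found by dynamic programming. A state consists of a prefix of each order and the number of agents chosen so far. A transition extends both prefixes and picks an allowed number of the agents whose start and goal both lie in the new parts.

\subsection{Instances with an Exit}

An \emph{exit} is an initially empty path of new vertices that is attached to a vertex $p$ of $H$.

\begin{lem}\label{lem:exit}
Given $k$ and an exit with at least $k$ vertices, one can compute a fast solution on $H$ and its exit that has at least $(1-\eps)k$ agents if $k$ is feasible.
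\end{lem}

\begin{proof}
Let $\theta=\lfloor\eps k/(2\Delta+6)\rfloor$. If $\theta<2$, then $k=O(1)$, and we search the joint state space of every set of $k$ agents. Otherwise, view $H$ as a strip from $p$ to a farthest vertex. For every integer $u$, let $c(u)$ be the number of side vertices with numbers at most $u$. Order the starts and the goals by decreasing vertex number, so that rank 1 is the deepest. We compute a largest chain of at most $k$ agents in which every box of size $X\ge2$ with last rank $\rho$ satisfies
\begin{equation}\label{eq:box}
X\le C\,T'\,c\bigl(m-\rho-(2\Delta+2)\theta\bigr)/k,
\end{equation}
where $C$ is a sufficiently large constant.

\emph{The chain is large.} Fix a solution with $k$ agents and makespan at most $T$. Let $N(y)$ be the number of its agents that \emph{cross} gap $y$, that is, have exactly one of their two ranks at most $y$. We claim that a constant $C_1$ satisfies, for all $\rho\ge0$,
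\begin{equation}\label{eq:cross}
\sum_{y\ge\rho}N(y)\le C_1T'c(m-\rho+\theta).
\end{equation}
If $c(m-\rho+\theta)\ge\theta/5$, this holds because the sum is at most $k^2=O(T'\theta)$. Otherwise, apply Lemma~\ref{lem:list}, beginning with the start order and sorting each block into the goal order at the end. A large block $B$ causes at most $(2T+m)|B|$ swaps. If one of them is at a gap $y\ge\rho$, then $y+1$ agents are in $B$ or deeper, so $B$ begins at a number of at most $m-\rho$. It ends by number $m-\rho+\theta$, since otherwise $c(m-\rho+\theta)\ge\lfloor(\theta+1)/3\rfloor\ge\theta/5$. These blocks thus have at most $5c(m-\rho+\theta)$ vertices in total. Since $N(y)$ is at most twice the number of swaps at gap $y$, (\ref{eq:cross}) follows.

Let class $i$ consist of the gaps $y$ with $i\theta\le y<(i+1)\theta$, and let $D_i=\lfloor C_2T'c(m-i\theta+\theta)/k\rfloor+1$. In class $i$, cut the gaps of the residue modulo $D_i$ with the smallest sum of $N(y)$. By (\ref{eq:cross}), this sum is at most $C_1k/C_2$. There are $O(1)$ classes, so at most $\theta$ agents cross a cut if the constant $C_2$ is large. Delete them. The intervals between the cuts then define a chain of boxes.

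Consider such an interval with $X\ge2$ ranks and last rank $\rho$. Its last $\min(X-1,\theta)=\Omega(X)$ inner gaps are uncut, and at least half of them are consecutive gaps of one class $i$ with $i\theta>\rho-2\theta$. Thus $D_i-1=\Omega(X)$, and so $X=O(T'c(m-\rho+3\theta)/k)$. Finally, delete the $(2\Delta+5)\theta$ remaining agents with the deepest starts. The last rank of every surviving box drops by at least this number, which yields (\ref{eq:box}). We have deleted at most $\eps k$ agents.

\emph{The chain can be routed.} Using a breadth-first tree, load its agents onto the exit in start order, with rank 1 in front. Once every box is sorted into the goal order, they can be unloaded to their goals. In phase $i$, we sort the boxes with last ranks in $((i-1)\theta,i\theta]$. Let $u=m-i\theta-(2\Delta+1)\theta$. By (\ref{eq:box}), the boxes that need sorting have size $O(T'c(u)/k)$, and we may assume $c(u)\ge1$. Bubble sort on groups of $\theta$ ranks reduces the phase to $O(1)$ permutations of \emph{windows} of at most $2\theta$ consecutive ranks among the first $i\theta$. Each of them moves agents only within the boxes of this phase.

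To permute a window, unload the $f\le i\theta$ agents in front of it to the vertices $m,m-1,\dots,m-f+1$, and advance the window to the front of the exit. The tree on the first $m-f\ge u+(2\Delta+1)\theta$ vertices is empty. Let $z$ be a deepest vertex whose subtree in it has at least $2\theta$ vertices. This subtree has at most $2\Delta\theta$ vertices. It and the front of the exit are the rooms of a sorter whose spine runs from $p$ to the parent of $z$.

If $z$ has depth less than $u$, the sorter has at least $\theta$ side vertices. Otherwise, the subtree of $z$ avoids the first $u$ vertices, and the spine has one vertex per layer, so there are at least $c(u)$ side vertices. In both cases, Lemma~\ref{lem:sort} gives a fast motion. We then undo the preparation.
\end{proof}

\subsection{Splits}

A \emph{split} for $k$ consists of four bridges $e_L,e_s,e_g,e_R$ of $H$ and two numbers $k_L,k_R$. The bridges need not be distinct. They lie on one path, which runs from left to right, with $e_s$ and $e_g$ between $e_L$ and $e_R$. The \emph{left store} is the left side of $e_L$, and the \emph{right store} is the right side of $e_R$. Their sizes $n_L,n_R$ must satisfy $k_L\le n_L$, $k_R\le n_R$, and $n_L+n_R\le k$.

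The \emph{left child} is the instance on $H$ without the right store whose agents are those with starts left of $e_s$ and goals left of $e_g$. The \emph{right child} is symmetric. With $k_L$ or $k_R$ agents, respectively, each child has at least $m-k$ holes.

\begin{lem}\label{lem:combine}
Solutions of the children with at most $k_L$ and $k_R$ agents can be combined into a solution on $H$ with $O(m)$ additional steps. Let $x\le m$. If $k_L+x\le n_L$ and $k_R+x\le n_R$, or if $H$ may use an exit with $x$ vertices, then each child may use an exit with $x$ vertices, attached at a vertex that is known in advance.
\end{lem}

\begin{proof}
Proceed as follows, using Lemma~\ref{lem:basic}(c) in steps 1 and 3.
\begin{enumerate}\itemsep0pt
\item Move the right agents into the right store, staying right of $e_s$.
\item Execute the left solution.
\item Move the left agents into the left store, staying left of $e_g$.
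\item Reverse step 1, execute the right solution, and reverse step 3.
\end{enumerate}
Suppose that a store has $x$ more vertices than agents. Then we can leave a room of $x$ vertices next to its bridge empty. By Lemma~\ref{lem:basic}(b), this room serves as the exit of the opposite child. If $H$ has an exit at $p$, then each child that contains $p$ uses it directly. If a child does not contain $p$, then $p$ lies in the opposite store, and we count the exit as part of that store.
\end{proof}

For the next three lemmas, let $\theta\ge\Delta$ be an integer with $k=O(\theta)$ and $h:=m-k\ge40\theta$. Then $m=O(h)$. Define
\[
\kappa=8\Delta+11,\qquad c_0=\Bigl\lfloor\frac{\eps\theta^2}{100\,T'}\Bigr\rfloor+1 .
\]
We have $c_0-1\le\eps\theta/100$, $c_0\le\theta$, and $\theta^2/c_0=O(T')$.

A \emph{tunnel} is an induced subgraph of $H$ that is a strip with at least $h+4\theta$ spine vertices and fewer than $c_0$ side vertices and that is joined to the rest of $H$ only by two bridges of $H$, one at each end. We call $H$ a \emph{ring} if a shortest cycle through some edge misses fewer than $c_0$ vertices. Both properties can be tested in polynomial time.

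\begin{lem}\label{lem:tunnel}
If $H$ has a tunnel and $k$ is feasible, then there is a split for $k$ such that $k_L$ and $k_R$ are feasible for the children, $k_L,k_R\ge\theta/2$, and $k_L+k_R\ge k-\eps\theta$.
\end{lem}

\begin{proof}
Let the tunnel have $c<c_0$ side vertices, and let $V_L,V_R$ be the vertex sets on its two sides. Then $k\ge|V_L|+|V_R|+4\theta$. Regard $V_L$ and $V_R$ as two more blocks and the two bridges as gates. Apply Lemma~\ref{lem:list} to a solution with $k$ agents and makespan at most $T$.

A swap at a gap $y$ with $|V_L|+\theta\le y\le|V_L|+2\theta$ cannot take place in $V_L$ or $V_R$, since they are too small. The tunnel causes at most $10cT$ swaps. Fix such a gap $y$ with at most $10cT/\theta\le\eps\theta/10$ swaps. Delete the agents that take part in these swaps and the at most $10c$ agents whose start or goal is in a large block of the tunnel. Every other agent is always among the first $y$ entries (a left agent) or never among them (a right agent).

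Let $e_L$ be the rightmost gate with at most $y$ vertices on its left, and let $e_R$ be the leftmost gate with at most $k-y$ vertices on its right. Then $n_L\ge y-5c$ and $n_R\ge k-y-5c$. A left agent never enters the right store, since the last $k-y$ agents of the list would have to be there as well. Likewise, a right agent never enters the left store.

At the start, no block contains both a left and a right agent, so a gate $e_s$ between $e_L$ and $e_R$ separates the two kinds. The same holds at the end for a gate $e_g$. Keep at most $n_L$ left and $n_R$ right agents, and let $k_L,k_R$ be their numbers. We have deleted at most $\eps\theta/5+20c\le\eps\theta/2$ agents, and both $y$ and $k-y$ are at least $\theta$.
\end{proof}

\subsection{Instances That Need No Split}

Agents on a cycle $\Gamma$ with a hole can \emph{slide} to any placement on $\Gamma$ with the same cyclic order in $O(m)$ steps: they close up, advance together, and spread out. This gives the following tool.
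\begin{quote}
($\ast$) Let $\Gamma$ have at least $h-\theta$ holes and miss at least $c$ vertices, where $1\le c\le\theta$. Then any set of at most $4\theta$ cyclically consecutive agents on $\Gamma$ can be stacked, in $O(m)$ steps, in a sorter with rooms of $5\theta$ vertices and between $\Omega(c)$ and $c$ side vertices. Other agents occupy at most its side vertices.
\end{quote}
Indeed, grow trees with $c$ vertices in total from $\Gamma$. Since $m=O(h)$, some arc with at most $h/2$ vertices carries $\Omega(c)$ of them. Use this arc as the spine and the next $5\theta$ vertices on either side as the rooms. Since $h/2+10\theta\le h-\theta$, the other agents on $\Gamma$ fit outside.

\begin{lem}\label{lem:ring}
If $H$ is a ring, then one can compute a fast solution that has at least $k-\kappa\theta$ agents if $k$ is feasible.
\end{lem}

\begin{proof}
Assume $k>\kappa\theta$. Let a shortest cycle $\Gamma$ through $e$ miss $c<c_0$ vertices, and let $D=\lfloor20cT/\theta\rfloor+1$. Then $2D-1\le\theta$. Consider the agents whose start and goal are on $\Gamma$. Try all ways of cutting the two cyclic orders open, and compute a largest chain of at most $k$ agents whose boxes have size at most $2D-1$.

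The graph $H-e$ is a strip with spine $\Gamma-e$, and $e$ closes its blocks into a circle. By Lemma~\ref{lem:list}, a solution with $k$ agents and makespan at most $T$ causes at most $10cT$ swaps in a cyclic list. Cut the gaps of the residue modulo $D$ with the fewest swaps. Consecutive cuts are at most $2D-1$ positions apart. Delete the at most $20cT/D\le\theta$ agents that are swapped across a cut and the at most $10c\le\theta$ agents whose start or goal is in a large block. What remains is an allowed chain with at least $k-2\theta$ agents.

To route a chain, we sort its boxes and then slide the agents to their goals. If $D=1$, there is nothing to sort. Otherwise, $c\ge1$. Divide the chain into $O(1)$ runs of boxes with at most $2\theta$ agents each, and sort each run with ($\ast$) and Lemma~\ref{lem:sort}. Positions change by at most $X=2D-2$, and $\theta X/c=O(T)$.
\end{proof}

\begin{lem}\label{lem:free}
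If $H$ has no tunnel and is not a ring, then any $k-\kappa\theta$ agents have a fast solution.
\end{lem}

\begin{proof}
Assume $k>\kappa\theta$. There are $h+\kappa\theta$ holes. A \emph{cursor} is a connected vertex set that contains all holes and at most $3\theta$ agents.

\emph{The agents in a cursor can be permuted fast.} Cut two rooms of $4\theta$ to $4\Delta\theta$ vertices off a spanning tree of the cursor. The remainder $Q$ has at least $h+11\theta$ vertices. Enlarge it to a connected set $Q'$ that avoids the rooms by adding $c_0$ vertices, or as many as possible. The rooms and $Q'$ contain at most $4\theta$ agents. Take a shortest path in $H[Q']$ from a neighbor $p$ of the first room to a neighbor $q$ of the second one, minimizing also over $p$ and $q$. If it misses at least $c_0$ vertices of $Q'$, then it is the spine of a sorter, and Lemma~\ref{lem:sort} applies.

Otherwise, $H[Q']$ is a strip with fewer than $c_0$ side vertices. Its spine has at most $|Q|$ vertices, so fewer than $c_0$ vertices were added. All edges that leave $Q'$ therefore lead to the rooms. Let $d$ be the length of the spine. By minimality, the neighbors of the second room lie in layers at least $d$. A neighbor of the first room is at distance at least $d$ from $q$ and less than $c_0$ from the spine, so it lies in a layer below $2c_0$.

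At most $2(c_0-1)$ spine edges are not gates. Choose gates $e_1$ and $e_2$ that follow layers $i_1\in[2c_0,4c_0)$ and $i_2\in[d-2c_0,d)$. The layers between them form a strip $F$ with at least $|Q|-7c_0\ge h+4\theta$ spine vertices that is joined to the rest of $H$ only by $e_1$ and $e_2$. Since $F$ is not a tunnel, these two edges lie on a cycle. A shortest cycle $\Gamma$ through $e_1$ traverses $F$ and, since $H$ is not a ring, misses at least $c_0$ vertices. Within the rooms and $Q'$, move their agents onto $\Gamma\cap F$. Now $\Gamma$ has at least $h$ holes, and ($\ast$) with $c=c_0$ and Lemma~\ref{lem:sort} apply.

\emph{All agents can be permuted fast.} By Lemma~\ref{lem:basic}(c), it suffices to show this for one placement, since we can move the agents to its vertices from both their starts and their goals. If there are at most $3\theta$ agents, then $H$ is a cursor. Otherwise, fix a placement with a cursor $U_0$ that has exactly $2\theta$ agents. Partition the at most $k$ vertices outside $U_0$ into $O(1)$ sets $Y$ of size at most $\theta$, each connected or a union of components of $H-U_0$. For this, apply Lemma~\ref{lem:tree}(a) to the components with more than $\theta$ vertices and pack the other ones greedily.

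If $Y$ is a union of components, then $U_0\cup Y$ is a cursor. Otherwise, move the cursor along a shortest path from $U_0$ toward $Y$ as follows. Add the next $\theta$ path vertices, stopping short of $Y$. Shrink the set to a connected one of size $|U_0|$ that retains the last added vertex, and move all holes into it by a motion within the enlarged set. After $O(1)$ repetitions, add $Y$, whose agents have not moved.

These preparatory motions take $O(m)$ steps. We have thus found $O(1)$ sets of agents that can each be permuted fast in the fixed placement. They cover all agents, and any two of them are linked by a sequence of sets in which consecutive ones share at least $2\theta$ agents. Identify the sets with their vertices in the fixed placement. A set of disjoint transpositions splits into $O(1)$ subsets of at most $\theta$ transpositions between two fixed sets. For each subset, pass the first members along the sequence, using shared vertices that hold no second member. Exchange them with the second members, and undo the passing.
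\end{proof}

\subsection{The Algorithm}

The algorithm tries every $k\le(1-\eps)n$. It sets
\[
\delta=\eps/(40\kappa),\qquad\theta_0=\lfloor\delta k\rfloor,\qquad x=\lfloor\theta_0/4\rfloor,\qquad\theta_1=\lfloor\delta x\rfloor
\]
and skips $k$ if $\theta_1<\Delta$. To cover the skipped values, it also solves all sets of up to a sufficiently large constant number of agents by exhaustive search.

On $G$, it applies Lemma~\ref{lem:ring} or~\ref{lem:free} with $\theta=\theta_0$ if possible. Otherwise, it tries all splits with $k_L,k_R\ge\theta_0/2$, lowers both numbers by $x$, and recurses on the children. By Lemma~\ref{lem:combine}, all instances below $G$ have an exit with $x$ vertices.

An instance below $G$ with target number $k'\le x$ is solved by Lemma~\ref{lem:exit}. For $k'>x$, the algorithm applies Lemma~\ref{lem:ring} or~\ref{lem:free} with $\theta=\theta_1$ if possible and otherwise recurses on all splits with $k_L,k_R\ge\theta_1/2$. Every call returns its best solution, reduced to at most its target number of agents.

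\subsubsection*{Theoretical Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Every instance has at least $n-k\ge\eps n\ge40\theta_0$ holes, so the assumptions of the lemmas hold. Each split lowers the target number by at least $\theta_1/2=\Omega(k)$. The recursion thus has constant depth and polynomial branching. A returned solution consists of $O(1)$ fast motions.

If exhaustive search does not find an optimal solution, consider $k=\lfloor(1-\eps)\OPT\rfloor\ge(1-2\eps)\OPT$ and the splits from Lemma~\ref{lem:tunnel}. All target numbers are then feasible. If $G$ is not split, we lose at most $\kappa\theta_0\le\eps k$ agents. Otherwise, the first split loses at most $\eps\theta_0+2x\le\eps k$. There are at most $2k/\theta_1$ further splits, and each loses at most $\eps\theta_1$. An unsplit instance with target number $k'$ loses at most $\eps k'$, either by Lemma~\ref{lem:exit} or because $\kappa\theta_1\le\eps x$. At least $(1-4\eps)k$ agents remain.
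\end{proof}

\section{Flow-Based Algorithm for Short Deadlines}

In this section, we prove Theorem~\ref{thm:main}. Where balls grow slowly, we cut the graph into pieces that are small enough for Theorem~\ref{thm:long}. Elsewhere, we round the flow relaxation.

Take $\eta$ from Lemma~\ref{lem:shallow} for $\alpha=\eps/(4\Delta)$, and fix an integer $\Lambda\ge\max(123/\eta,1/\eps)$. Let $r_0$ be the smallest power of two above $C_0\log n$, for a sufficiently large constant $C_0$. Let $R$ be the smallest power of two that is at least $\max(r_0,6\Lambda T/\eps)$. The \emph{scales} are $r_0,2r_0,\dots,R$, and $J$ is their number. Either $R=r_0$ and $J=1$, or $R=O(T)$.

If $n\le\Lambda R$, then Theorem~\ref{thm:long} already gives makespan $O(T\log^3n)$. We therefore assume $n>\Lambda R$, so that $RJ=O(T\log n)$. Let $B(v,\rho)$ be the ball of radius $\rho$ around $v$. For $\rho\le R$, it has more than $\rho$ vertices. A vertex $v$ is \emph{$r$-wide} if $|B(v,20r)|>\Lambda r$ and \emph{$r$-narrow} otherwise.

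\subsection{Yards}

Partition $V$ into connected \emph{cells} of $\lfloor r_0/\Delta\rfloor$ to $r_0$ vertices. For every scale $r$, choose a maximal set of $r$-wide vertices with pairwise distances above $40r$, and grow a breadth-first forest of depth $60r$ from them. The forest covers all vertices within distance $20r$ of an $r$-wide vertex. Each tree contains the ball of radius $20r$ around its root. We can thus divide the trees into \emph{$r$-parts}, which are subtrees of $\Lambda r$ to $\Delta\Lambda r$ vertices with diameter at most $120r$.

We define two kinds of \emph{yards}.
\begin{itemize}
\item Let $v$ lie in an $r_0$-part, and let $v'$ be $v$ or a neighbor of $v$. The \emph{unit yard} of $(v,v')$ is the union of this part and the cells of $v$ and $v'$.
\item For $r>r_0$, an \emph{$r$-anchor} is an $(r/2)$-narrow vertex within distance $r$ of an $r$-wide vertex. Choose a maximal set of $r$-anchors with pairwise distances above $r$. The \emph{$r$-yard} of a chosen anchor $u$ is the union of the $r$-parts that meet $B(u,3r)$. It contains this ball.
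\end{itemize}

\subsection{The Algorithm}

\begin{enumerate}
\item \emph{Separate.} Choose a maximal set $u_1,u_2,\dots$ of $R$-narrow vertices with pairwise distances above $R$. Draw $\rho$ uniformly from $\{R,\dots,2R-1\}$. Piece $i$ is $B(u_i,\rho)$ without the earlier pieces. The set $V_0$ of uncovered vertices contains only $R$-wide vertices. Retain an agent $a_i$ only if $B(s_i,T)$ lies within one piece or within $V_0$.

\item \emph{Solve the pieces.} Apply Theorem~\ref{thm:long} to every connected component of every piece.

\item \emph{Round the flow.} For the retained agents in $V_0$, solve the following relaxation of the integer program in \cite{MaDL}. Each agent $a_i$ sends at most one unit of flow from $(s_i,0)$ to $(g_i,T)$ in the time-expanded graph, each pair $(v,t)$ carries at most one unit in total, and the total flow is maximized. Decompose the flows into paths. Independently, each agent draws a path $l_i$ with probability equal to its flow value and is removed with the remaining probability. It also joins one of $20(J+3)$ \emph{batches} uniformly at random. Set $l_i(t)=g_i$ for $t>T$.

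\item \emph{Break long dependencies.} The arcs $s_i\to g_i$ of the agents selected in step 3 form disjoint paths and cycles. Delete every $\lceil1/\eps\rceil$-th agent of each, so that only paths and cycles of constant length remain.

\item \emph{Create holes.} Put every vertex into a set $Z$ independently with probability $\eps$. Delete all agents, including those in the pieces, whose start or goal is in $Z$.

\item \emph{Route.} Execute the solutions of the pieces in parallel. Then fill all holes outside $Z$ with dummy agents, and route the agents of $V_0$ as described below.
\end{enumerate}

\subsubsection*{Theoretical Analysis}

An agent selected in step 3 \emph{claims} a cell $Y$ at time $t$ if $l_i(t')\in Y$ for $t'=t$, $t'=t+1$, $t'=T$, or $t'=r\lfloor t/r\rfloor$ with some scale $r$. A run is \emph{good} if
\begin{itemize}\itemsep0pt
\item $Z$ contains at least an $\eps/2$ fraction of every part and at most half of every cell, and
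\item for every cell $Y$ and time $t<R$, at most $|Y|/10$ agents of any one batch claim $Y$ at time $t$.
\end{itemize}
If a run is not good, the algorithm returns the empty solution.

\begin{lem}\label{lem:good}
A run is good with probability at least $1-n^{-2}$.
\end{lem}

\begin{proof}
Every pair $(v,t)$ is used by at most one path in expectation, and a claim involves at most $J+3$ times. The number of claims from a batch is thus a sum of independent indicator variables with mean at most $|Y|/20$. All cells and parts have $\Omega(r_0)$ vertices. By Chernoff bounds, each of the $O(n^3)$ conditions fails with probability $e^{-\Omega(r_0)}$. A union bound applies for large $C_0$.
\end{proof}

\begin{lem}\label{lem:yards}
In a good run, if the set of holes is $Z$, then the agents of an $r$-yard can be permuted within it in $O(r\log^2r)$ steps, and those of a unit yard in $O(r_0\log^2r_0)$ steps. The $r$-yards can be divided into $O(1)$ classes of pairwise disjoint yards, and the unit yards into $O(r_0^2)$ such classes.
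\end{lem}

\begin{proof}
Consider the $r$-yard of $u$. Each of its parts is connected and meets $B(u,3r)$, so it has at least $r$ vertices in $B(u,4r)$. Since $|B(u,10r)|\le\Lambda r/2$, the yard consists of at most $\Lambda/2$ parts.

If $B(u,4r)$ meets $B(u',4r)$, then $B(u',r/2)\subseteq B(u,10r)$. The balls of radius $r/2$ around chosen anchors are disjoint. Hence every vertex lies in $B(u,4r)$ for at most $\Lambda$ chosen anchors $u$. A part has at most $\Delta\Lambda r$ vertices, so it belongs to at most $\Delta\Lambda^2$ yards. Every $r$-yard thus meets $O(1)$ other ones, and greedy coloring gives $O(1)$ classes. A unit yard has $O(r_0)$ vertices, each in $O(r_0)$ unit yards, which gives $O(r_0^2)$ classes.

Let $r=r_0$ for unit yards. Every yard has between $\Lambda r$ and $O(r)$ vertices, induces a graph of radius at most $123r$, and has a fraction of at least $\eps/(4\Delta)$ of its vertices in $Z$. Lemma~\ref{lem:shallow} applies.
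\end{proof}

\begin{lem}\label{lem:hops}
For every path $l_i$, the interval $[0,R]$ can be divided into \emph{hops} $[t,t+r]$, where $r$ divides $t$ and is 1 or a scale above $r_0$. The cells of $l_i(t)$ and $l_i(t+r)$ lie in a common unit yard if $r=1$ and in a common $r$-yard otherwise.
\end{lem}

\begin{proof}
We process intervals $[t,t+r]$ for which $l_i(t)$ is $r$-wide, beginning with $[0,R]$. If $r=r_0$, the vertices visited during the interval lie in $r_0$-parts, and we divide it into hops of length 1. If $r>r_0$ and both $l_i(t)$ and $l_i(t+r/2)$ are $(r/2)$-wide, we recurse on the two halves. Otherwise, one of these vertices is an $r$-anchor. Then $l_i(t)$ and $l_i(t+r)$ are within distance $2r$ of a chosen anchor $u$, and their cells lie in $B(u,3r)$. The interval becomes a hop.
\end{proof}

\begin{lem}\label{lem:exchange}
In a good run, let the set of holes be $Z$. Consider remaining agents $a_i$ of one batch whose vertices $s_i,g_i$ are all different. The occupants of $s_i$ and $g_i$ can be exchanged for all these $i$ in $O(R\log^4n)$ steps, with every other agent returned to its vertex.
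\end{lem}

\begin{proof}
Call the current occupant of $s_i$ \emph{traveler} $i$. Travelers and the occupants of the vertices $g_i$ are \emph{protected}. We construct a preparatory motion in stages $t=0,\dots,R-1$. At the beginning of stage $t$, traveler $i$ is in the cell of $l_i(t')$, where $t'$ is the beginning of its hop that contains $[t,t+1]$. If this hop has length $r$, then $t'=r\lfloor t/r\rfloor$.

In stage $t$, every traveler whose hop ends at time $t+1$ is exchanged with an unprotected agent in the cell $Y$ of $l_i(t+1)$. Such an agent exists. Indeed, every protected agent in $Y$ during the stage belongs to an index $i'$ such that $a_{i'}$ claims $Y$ at time $t$. So at most $|Y|/5$ of the at least $|Y|/2$ agents in $Y$ are protected.

By Lemma~\ref{lem:hops}, each exchange takes place inside a yard. We go through the hop lengths that divide $t+1$ and their classes of yards. For each class, we choose the exchanges one after the other, combine those of each yard into one permutation, and execute the permutations in parallel. Afterward, the set of holes is again $Z$. By Lemma~\ref{lem:yards}, all stages together take
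\[
R\cdot O(r_0^3\log^2r_0)+\sum_{r>r_0}\frac Rr\cdot O(r\log^2r)=O(R\log^4n)
\]
steps. Now traveler $i$ is in the cell of $g_i$, and $g_i$ has its original occupant. We exchange the two, using the yards of the last hops once more, and execute the preparatory motion backward.
\end{proof}

\begin{lem}\label{lem:retain}
Step 1 retains each agent with probability at least $1-\eps$, and every piece has $O(R)$ vertices.
\end{lem}

\begin{proof}
The size bound holds because the centers are $R$-narrow. Agent $a_i$ is lost only if some ball $B(u_j,\rho)$ contains some but not all of $B(s_i,T)$. For each $j$, this happens for at most $2T+1$ values of $\rho$, and only if $u_j$ is within distance $3R$ of $s_i$. The balls of radius $R/2$ around such centers are disjoint and lie within distance $20R$ of any one of these centers, so there are at most $2\Lambda$ of them. The probability is at most $2\Lambda(2T+1)/R\le\eps$.
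\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pieces are disjoint and contain no agent of $V_0$. Their solutions can thus be executed in parallel, which takes $O(R\log^2n)$ steps.

Consider a path $v_0\to v_1\to\dots\to v_z$ of the arcs that remain after step 5. Exchanging the occupants of $(v_{z-1},v_z)$, then of $(v_{z-2},v_{z-1})$, and so on takes all its agents to their goals. The same exchanges work for a cycle with the additional arc $v_z\to v_0$, since they carry the occupant of $v_z$ to $v_0$. By step 4, $O(1)$ rounds of disjoint exchanges suffice. We execute each round batch by batch with Lemma~\ref{lem:exchange} and finally delete the dummy agents. The makespan is $O(JR\log^4n)=O(T\log^5n)$. All steps run in polynomial time.

Fix an optimal solution, and assume $\OPT\ge1$. By Lemma~\ref{lem:retain}, at least $(1-\eps)\OPT$ of its agents are retained in expectation. Those in a component of a piece never leave it, so step 2 selects at least $1-\eps$ times as many agents there. Those in $V_0$ define a feasible flow, so step 3 selects at least as many in expectation, and step 4 deletes at most an $\eps$ fraction of them. Step 5 deletes each agent with probability at most $2\eps$. By Lemma~\ref{lem:good}, the runs that are not good cost at most $M/n^2\le1/n\le\eps$ agents in expectation. The expected number of agents is therefore at least $(1-5\eps)\OPT$.
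\end{proof}

\section{Conclusions and Future Work}

We showed that, on graphs of bounded degree, any fixed fraction below one of the optimal number of agents can be served in expectation by a polynomial-time algorithm if the deadline is extended by a factor of $O(\log^5n)$. The result is theoretical: the constants are large, and the exponent of the running time depends on $\eps$ and $\Delta$. We leave the following questions open: (1) whether the extension factor can be made independent of $n$; (2) whether the degree bound can be removed; (3) whether the same guarantee holds for agents with different priorities; and (4) what can be guaranteed if unsuccessful agents stay on the graph instead of being removed.

\end{document}
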